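# The Price of Region Partitioning in Vehicle Routing When Loads Depend on Location

Claude

*Autonomous unpublished manuscript*

Region partitioning need not be asymptotically optimal for the capacitated vehicle routing problem when loads depend on location. We ask how far it can be repaired by letting each region, or *territory*, consist of $k$ small pieces lying anywhere in the Euclidean plane. Territories are fixed in advance and routed independently. Customers are i.i.d. with an arbitrary joint density of bounded support, and their unsplittable loads are at least a fixed $\delta\le 1/3$. The number of customers tends to infinity, and then the size of the pieces tends to zero.

We show that the worst-case relative loss is of exact order $k^{-1/4}$. If distances from the depot vary by a factor of at most $2^L$, with $L\ge1$, the order is $\min\{(L/k)^{1/3},k^{-1/4}\}$. Both statements hold uniformly in $\delta$ up to a factor $O(\log k)$. The upper bound converts aggregation schemes into territories. The lower bound needs only two customers per vehicle, and it implies that aggregation to relative accuracy $\epsilon$ can require order $\epsilon^{-3}$ customer types. With pick-ups as well as deliveries, the worst-case cost ratio is at least two for every $k$.

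(*Vehicle Routing; Region Partitioning; Aggregation; Probabilistic Analysis; Linear Programming*)

## Introduction and Overview

A region partitioning scheme assigns customers to subproblems by address alone and solves each subproblem separately. For the capacitated vehicle routing problem (VRP), this costs nothing to first order if loads are independent of locations; see Haimovich and Rinnooy Kan (1985) and Bramel et al. (1992). Federgruen and van Ryzin (1997) showed that independence matters. In their example, customers in a square A have load 0.4, those in a nearby square B have load 0.6, and the depot is far away. Serving the squares separately costs about 50% more than pairing their customers. They therefore gave up partitioning, aggregated customers into types, and solved one linear program for the whole service region.

Their example has another remedy. Let each territory consist of a small piece of A together with a small piece of B of equal probability. Customers are still assigned by address and the problem still decomposes, but the loss disappears. Does this remedy work in general, and how many pieces does it take?

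The difficulty is that a territory must accept *all* the customers in each of its pieces. One neighborhood may generate many load sizes, whose natural partners live in different neighborhoods. Those neighborhoods generate further loads, which need further partners. A territory may therefore need many pieces even when no vehicle makes more than two stops.

We determine how many. For i.i.d. customers in the plane with loads at least a fixed $\delta\le1/3$, order $\epsilon^{-4}$ pieces per territory suffice for an asymptotic relative loss of $\epsilon$, and that many are necessary in the worst case. Two factors of $1/\epsilon$ come from the location and one from the load. The fourth comes from the range of distances to the depot, and it disappears when the largest and smallest distances are within a constant factor. The worst-case distributions are smooth, but they vary with $\epsilon$; we impose no uniform bound on densities.

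The closest earlier work concerns packing. With one piece per territory the worst-case ratio is the constant $1.691\ldots$ of Lee and Lee (1985), which is also the price of clustering in bin packing with large clusters (Azar et al. 2019, Epstein 2019). Limiting the number of subregions per *tour* leads to knapsack solutions with few distinct items. These were studied by Kohli and Krishnamurti (1992) and Chirkov and Shevchenko (2006); see also Eisenbrand and Shmonin (2006) and Kuhlmann et al. (2024) on sparse integer solutions. The loss then decays like $2^{-k}$. We use the knapsack bounds as tools and claim no novelty for them. The districting literature (see Carlsson 2012 and Vidal et al. 2020) is mainly concerned with the workload and shape of districts. We know of no earlier rate, upper or lower, for territories with $k$ pieces.

In §1 we define the problem and state the main theorem. In §2 we prove the upper bound by turning an aggregation scheme with $k$ rows into territories with $k$ pieces. In §3 we prove the lower bound and deduce a limit on aggregation itself. In §4 we treat territories drawn after the customers are known, and the pick-up and delivery problem.

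## 1. Territories and Their Asymptotic Cost

### 1.1. Problem Definition

The depot is the origin of the Euclidean plane. A customer is a pair $(x,w)$ of a location and a load $w\in[\delta,1]$, where $\delta>0$. A *tour* $\tau$ is a sequence of customers, repetitions allowed, with total load at most one. Its cost $c(\tau)$ is the length of the closed path from the depot through their locations. Let $c^*(S)$ be the least cost of serving a set $S$ of customers.

All measures on customers are finite and have bounded support. If $S^{(n)}$ is an i.i.d. sample from a probability measure $\mu$, then $c^*(S^{(n)})/n$ converges (a.s.) to a constant $\gamma(\mu)$ by the subadditive ergodic theorem. We extend $\gamma$ to finite measures by $\gamma(a\mu)=a\gamma(\mu)$. For a Borel set $T$ of locations, let $\mu_T$ be the restriction of $\mu$ to customers located in $T$. Routing these customers by themselves costs $n\gamma(\mu_T)+o(n)$ (a.s.).

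Cover the service region by a grid of half-open subsquares of side $h$. A *$(k,h)$-partition* is a finite partition of the region into Borel sets, called territories, each meeting at most $k$ subsquares. The partition may depend on $\mu$. Define

$$\gamma_{k,h}(\mu)=\inf\sum_T\gamma(\mu_T),\qquad \gamma_k(\mu)=\limsup_{h\to0}\gamma_{k,h}(\mu),$$

where the infimum is over $(k,h)$-partitions. Classical region partitioning is the case $k=1$.

Let $\mathcal M(\delta,L)$ be the set of probability measures that have a joint density, loads in $[\delta,1]$, and distances $\|x\|$ in an interval $[r,2^Lr]$ for some $r>0$. When $L=\infty$ the last condition is dropped. The worst-case relative loss is

$$\Delta_k(\delta,L)=\sup_{\mu\in\mathcal M(\delta,L)}\frac{\gamma_k(\mu)}{\gamma(\mu)}-1 .$$

**THEOREM 1.** *There is an absolute constant $C$ such that, for all $k\ge1$, $1\le L\le\infty$ and $0<\delta\le1/3$,*

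$$C^{-1}\phi\;\le\;\Delta_k(\delta,L)\;\le\;C\min\{1/\delta,\ \log_2 2k\}\,\phi,\qquad\text{where }\ \phi=\min\{(L/k)^{1/3},\,k^{-1/4}\}.$$

Our upper bound holds for every $h$, and our lower bound for all sufficiently small $h$. The choice of $\limsup$ in the definition is thus immaterial.

We also write $\gamma'_{k,h}(\mu)$ for the (a.s.) limiting cost per customer when there are no territories, but each tour may serve customers in at most $k$ subsquares.

### 1.2. Plans and Smoothing

A *plan* for a measure $\nu$ is a finite measure $Y$ on tours that covers $\nu$ exactly. That is, for every Borel set $B$ of customers, the number of customers of $\tau$ in $B$ has $Y$-integral $\nu(B)$. The cost of the plan is $c(Y)=\int c\,dY$. If $Y$ covers more than $\nu$, deleting customers at random turns it into a plan without raising its cost.

Let $R(\nu)=\int w\|x\|\,d\nu$. Since $c(\tau)\ge2\max_i\|x_i\|\ge2\sum_i w_i\|x_i\|$, every plan for $\nu$ costs at least $2R(\nu)$. The *pure plan* uses tours made of $\lfloor1/w\rfloor\ge 1/(2w)$ copies of one customer $(x,w)$, and it costs at most $4R(\nu)$.

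The next lemma is a version of the linear programming characterization of Federgruen and van Ryzin (1997). It is proved in the Appendix.

**LEMMA 1.** *If $\nu$ has a density or finite support, then $\gamma(\nu)$ is the infimum of $c(Y)$ over plans for $\nu$. If $\nu$ has a density, then $\gamma'_{k,h}(\nu)$ is the infimum over plans whose tours serve at most $k$ subsquares.*

In particular, if $\mu$ has a density, every partition satisfies

$$\sum_T\gamma(\mu_T)\le4R(\mu)\le2\gamma(\mu).\tag{1}$$

Our examples start from a measure $\mu_0$ with finite support, loads greater than $\delta$, total mass $|\mu_0|$ and set of locations $X$. For $t:X\to[0,1]$, let $t\mu_0$ be obtained by multiplying the mass of each customer $(x,w)$ by $t(x)$.

The *smoothed* measure $\mu^\eta$ is obtained by adding to the location a random vector of length at most $\eta$ and subtracting from the load a random amount in $[0,\eta]$. These perturbations have smooth densities and are independent of each other and of the customer.

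**LEMMA 2.** *For all sufficiently small $\eta$, and then all sufficiently small $h$:*

a) $\gamma(\mu^\eta)\le\gamma(\mu_0)+2\eta|\mu_0|$.

b) *Each $(k,h)$-partition determines functions $t_T:X\to[0,1]$, with $\sum_Tt_T\equiv1$ and each nonzero at no more than $k$ points, such that*
$$\sum_T\gamma(\mu^\eta_T)\ge\sum_T\gamma(t_T\mu_0)-2\eta|\mu_0|.$$

c) *The quantity $\gamma'_{k,h}(\mu^\eta)+2\eta|\mu_0|$ is at least the minimum cost of a plan for $\mu_0$ whose tours serve at most $k$ points of $X$.*

**PROOF.** Take $\eta$ so small that the closed discs of radius $\eta$ about the points of $X$ are disjoint, loads stay above $\delta$, and each perturbed customer determines its original. There are finitely many sequences of at most $1/\delta$ original customers. For small $\eta$, a perturbed sequence is therefore feasible if and only if the original sequence is.

Perturbing a sample or a plan, or undoing the perturbation, changes its cost by at most $2\eta$ per customer. This gives a). For small $h$ no subsquare meets two discs, which gives c). For b), let $t_T(x)$ be the probability that the perturbation of $x$ lies in $T$. Undoing the perturbation maps $\mu^\eta_T$ to $t_T\mu_0$. □

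## 2. From Aggregation Schemes to Territories

### 2.1. Balanced Territories

We use Lyapunov's (1940) theorem in the following form. Given an atomless $\mathbb R^I$-valued measure and finitely many fractions summing to one, any measurable set can be partitioned into parts carrying exactly those fractions of its measure.

**LEMMA 3.** *Let $\mu$ have a density. Let $f_1,\dots,f_I$ be bounded nonnegative Borel functions of the customer, with $\sum_if_i>0$ $\mu$-almost everywhere. For every $h$ there are an $(I,h)$-partition and numbers $\theta_T\ge0$ summing to one such that*

$$\int f_i\,d\mu_T=\theta_T\int f_i\,d\mu\qquad\text{for all } i \text{ and } T.$$

**PROOF.** Make each subsquare of mass zero a territory with $\theta_T=0$. For every other subsquare $Q$, the vector $a_Q=(\int f_i\,d\mu_Q)_{i\le I}$ is nonnegative and nonzero. Hence

$$\Big\{z\ge0:\ \sum_Qz_Qa_Q=\sum_Qa_Q\Big\}$$

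is a bounded polyhedron. It contains the all-ones vector, and each of its vertices has at most $I$ nonzero coordinates.

Write the all-ones vector as a convex combination $\sum_j\theta_jz^j$ of vertices. For each $Q$, the numbers $\theta_jz^j_Q$ sum to one. By Lyapunov's theorem, $Q$ splits into parts $Q_j$ whose vectors of integrals are $\theta_jz^j_Qa_Q$, with $Q_j$ empty when $z^j_Q=0$. The territories $T_j=\bigcup_QQ_j$ have the required properties. □

**REMARK.** Lemma 3 applies equally to the general class of problems of Federgruen and van Ryzin (1997). The asymptotic cost of their math programming (MP) heuristic depends only on the masses of its customer types, and is homogeneous in them. Taking the $f_i$ to be the indicators of the types shows that, when $\mu$ has a density, territories with as many pieces as there are types do at least as well as that heuristic.

### 2.2. Tours with Few Stops

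A *stop* is a run of consecutive identical customers in a tour. The next lemma limits the dependence of our bounds on $\delta$. Its proof is a subset exchange argument of the kind used in the work on sparse solutions cited above.

**LEMMA 4.** *For every plan $Y$ and integer $q\ge1$, there is a plan for the same measure that has at most $q$ stops per tour and costs at most $c(Y)/(1-2^{-q})$.*

**PROOF.** Fix a tour $\tau$ with load vector $w$. Call a nonnegative integer vector $y$ feasible if $w\cdot y\le1$. Repeating the $i$th customer of $\tau$ exactly $y_i$ times gives a tour $\tau_y$ with $c(\tau_y)\le c(\tau)$.

Let $p\ge0$ be any vector, and let $y$ be feasible with support of size $m\ge2$. Give each subset $A$ of the support the weight $\sum_{i\in A}w_iy_i$ and the value $\sum_{i\in A}p_iy_i$. List the $2^m$ subsets in order of nondecreasing weight. The increments of value sum to $p\cdot y$, so some $A$ and its successor $B$ have increment at most $p\cdot y/(2^m-1)$.

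The set $B\setminus A$ is nonempty because loads are positive. Set $y$ to zero on $B\setminus A$ and double it on $A\setminus B$. The new vector is feasible, has smaller support, and retains a fraction at least $(2^m-2)/(2^m-1)$ of the value.

Starting from the all-ones vector $\mathbf 1$ and iterating, we reach a feasible $y$ with at most $q$ nonzero entries and

$$p\cdot y\ \ge\ (p\cdot\mathbf 1)\prod_{m>q}\frac{2^m-2}{2^m-1}=(1-2^{-q})\,p\cdot\mathbf 1 .$$

Since $p$ was arbitrary, linear programming duality gives weights $\lambda_y\ge0$ on such vectors with $\sum\lambda_yy\ge\mathbf 1$ and $\sum\lambda_y\le1/(1-2^{-q})$. Replace $\tau$ by the tours $\tau_y$ with these weights and delete the excess coverage. Only finitely many different linear programs arise, so the replacement is measurable in $\tau$. □

### 2.3. An Aggregation Scheme with Small Relative Error

We group loads as in Fernandez de la Vega and Lueker (1981) and Karmarkar and Karp (1982), and do so cell by cell as in Grandoni et al. (2023).

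**LEMMA 5.** *Let $\mu\in\mathcal M(\delta,L)$ with $1\le L<\infty$, let $0<\epsilon\le1/2$, and put $q=\min\{\lfloor1/\delta\rfloor,\lceil\log_2(1/\epsilon)\rceil\}$. There are $I\le C_1Lq^3/\epsilon^3$ functions as in Lemma 3, where $C_1\ge1$ is absolute, with the following property. Every finite measure $\nu\ll\mu$ that gives them the same integrals as $\mu$ satisfies $\gamma(\nu)\le(1+22\epsilon)\gamma(\mu)$.*

**PROOF.** Using a separate grid in each dyadic ring, divide the annulus $r\le\|x\|\le2^Lr$ into $O(Lq^2/\epsilon^2)$ cells, such that the cell containing $x$ has diameter at most $(\epsilon/q)\|x\|$.

Call a load *small* if it is at most $\epsilon/q$. The other loads lie in at most $1+\log_2\min\{1/\delta,q/\epsilon\}=O(q)$ dyadic intervals. A *class* consists of the customers in one cell whose loads are not small and lie in one such interval. Split each class, in order of increasing load, into $G=\lceil1/\epsilon\rceil$ groups of equal $\mu$-mass.

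Our functions are the indicators of the groups and, for each cell, the function equal to $w$ on its small customers and to zero elsewhere. There are $O(Lq^3/\epsilon^3)$ of them.

By Lemmas 1 and 4, $\mu$ has a plan $Y$ with at most $q$ stops per tour and $c(Y)\le(1+3\epsilon)\gamma(\mu)$. (If $q=\lfloor1/\delta\rfloor$, Lemma 4 is not needed.) Modify each stop at random as follows.

1. If the stop belongs to the lightest group of its class, delete it.
2. If it consists of $m$ copies of a customer in group $j>1$, replace it by $m$ copies of one customer drawn from $\nu$ conditioned on group $j-1$ of that class.
3. If it consists of small customers with total load $V$, draw a small customer $(x',w')$ of the same cell with probability proportional to $w'\,d\nu$. Replace the stop by $\lfloor V/w'\rfloor$ copies of this customer.

Loads do not increase, so tours remain feasible. A stop of $\tau$ at $x$ moves by at most $(\epsilon/q)\|x\|\le\epsilon c(\tau)/(2q)$. The modified tours therefore cost at most $(1+\epsilon)c(Y)$.

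All groups of a class have the same mass under both $\mu$ and $\nu$. Hence the modified tours cover $\nu$ exactly on groups $1,\dots,G-1$. Within a class, $w\|x\|$ varies by a factor of at most three. The uncovered heaviest groups thus have total $R$-value at most $3R(\mu)/G\le\frac32\epsilon\gamma(\mu)$.

If Step 3 used $V/w'$ copies, it would cover the small customers of $\nu$ exactly, because $\mu$ and $\nu$ have the same small load in each cell. Rounding down loses less than one customer per stop, and this customer has $w'\|x'\|\le(\epsilon/q)c(\tau)$. The uncovered small customers thus have $R$-value at most $\epsilon c(Y)$.

Serve everything uncovered by the pure plan. By Lemma 1,

$$\gamma(\nu)\le(1+5\epsilon)c(Y)+6\epsilon\gamma(\mu)\le(1+22\epsilon)\gamma(\mu).\qquad\square$$

### 2.4. Arbitrary Distances

To remove the dependence on $L$, we cut the plane along shifted circles, a device used by Adamaszek et al. (2010).

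**LEMMA 6.** *Let $\mu\in\mathcal M(\delta,\infty)$ and $\Lambda\ge1$. The service region can be divided into a disc $D$ about the depot and finitely many concentric annuli $A$, each with ratio of radii $2^\Lambda$, such that*

$$\sum_A\gamma(\mu_A)+4R(\mu_D)\le(1+4/\Lambda)\gamma(\mu).$$

**PROOF.** Draw circles of radii $2^{\Lambda(U+i)}$, $i\in\mathbb Z$, with $U$ uniform on $[0,1]$. Let $x,x'$ be the locations of consecutive customers in a tour, with $0<\|x\|\le\|x'\|$. They lie in different annuli with probability at most $\Lambda^{-1}\log_2(\|x'\|/\|x\|)$. When they do, send the vehicle through the depot between them, at an extra cost of at most $2\|x\|$. The expected extra cost is at most

$$\frac{2(\|x'\|-\|x\|)}{\Lambda\ln2}\le\frac{3\|x-x'\|}{\Lambda}.$$

Thus, for some $U$, a plan $Y$ splits into plans for the annuli with total cost at most $(1+3/\Lambda)c(Y)$. Take $Y$ nearly optimal. Let $D$ be the disc bounded by one of the circles, chosen so small that $4R(\mu_D)\le\gamma(\mu)/(2\Lambda)$. □

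**PROOF OF THEOREM 1, UPPER BOUND.** Put $\bar q=\min\{1/\delta,\log_22k\}$. First let $L<\infty$ and $\epsilon=\bar q\,(C_1L/k)^{1/3}$.

Suppose $\epsilon\le1/2$. Since $1/\epsilon\le k$, Lemma 5 has $q\le\bar q$ and supplies at most $k$ functions. Apply Lemma 3 to them, and Lemma 5 to each $\nu=\mu_T/\theta_T$ with $\theta_T>0$. This gives $\gamma(\mu_T)\le\theta_T(1+22\epsilon)\gamma(\mu)$. If $\epsilon>1/2$ we use (1) alone. In either case,

$$\gamma_{k,h}(\mu)\le\min\{2,\ 1+22\bar q\,(C_1L/k)^{1/3}\}\,\gamma(\mu).\tag{2}$$

For arbitrary $L$, apply Lemma 6 with $\Lambda=k^{1/4}$. Partition each annulus using (2), with $\Lambda$ in place of $L$. Partition $D$ along the grid, at cost at most $4R(\mu_D)$. Since $(\Lambda/k)^{1/3}=1/\Lambda=k^{-1/4}$, the relative loss is $O(\bar qk^{-1/4})$. □

## 3. The Lower Bound

We place customers at the nodes of a large tree. Each edge carries two customer types, one at each end, which together fill a vehicle. Dual prices will show that a territory pays a penalty whenever it takes different shares of the two ends of an edge. A cut inequality will show that a territory with few pieces cannot avoid this.

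### 3.1. Construction

Let $K=s^2$ and $J\le K$, where $s$ and $J$ are positive integers. Put $\beta=1/400$ and $\sigma_\ell=\beta(10s)^{-\ell}$.

The *roots* are the points $r_j=((1-\beta)^{j-1},0)$ for $j=1,\dots,J$. For $j<J$, a *spine edge* joins the parent $r_j$ to the child $r_{j+1}$. Below each root $r$ hangs a complete $K$-ary *branch* of depth three. For $\ell=1,2,3$, a node $p$ of depth $\ell-1$ in this branch has the children

$$p+\sigma_\ell\|r\|\,(i_1,i_2),\qquad i_1,i_2\in\{1,\dots,s\}.$$

For an edge $e$, let $p_e$ be its parent, $y_e$ its child, and $l_e$ its length. Each edge has a color $\chi_e$, an index $i_e$ and two weights $\omega_e,\kappa_e$:

| Edge | $\chi_e$ | $i_e$ | $\omega_e$ | $\kappa_e$ |
|---|---|---|---|---|
| Branch edge to a child of depth $\ell$ | $\ell$ | number of the child, from $1$ to $K$ | $K^{-\ell}$ | $1/K$ |
| Spine edge from $r_j$ | $4+(j \bmod 4)$ | $K$ | $1$ | $1$ |

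**LEMMA 7.** *The nodes are distinct points, and $l_e\le\beta\|p_e\|$ for every edge. If $\chi_e=\chi_f$ and $p_e\ne p_f$, then*

$$\|p_e-p_f\|\ge3l_f\qquad\text{and}\qquad\|p_e-p_f\|\ge\beta\kappa_f\|p_f\|/300.\tag{3}$$

**PROOF.** An edge of color $\ell$ in the branch of $r$ has length at most $\sqrt2\,s\sigma_\ell\|r\|\le\sigma_{\ell-1}\|r\|/7$. The branch therefore lies within $\beta\|r\|/6$ of $r$, and its nodes satisfy $\|r\|\le\|p\|\le2\|r\|$. This gives $l_e\le\beta\|p_e\|$ for branch edges. For spine edges equality holds.

Distinct roots $r,r'$ are at least $\beta\max\{\|r\|,\|r'\|\}$ apart, so their branches are at least two thirds of that distance apart. Within a branch, nodes are distinct by uniqueness of expansions in base $10s$. Those of depth $\ell-1$ lie on a square lattice of spacing $\sigma_{\ell-1}\|r\|$.

Consequently, if $\chi_e=\chi_f=\ell\le3$, $p_e\neq p_f$, and $f$ is in the branch of $r$, then $\|p_e-p_f\|\ge\frac23\sigma_{\ell-1}\|r\|$. Both parts of (3) follow, since $\sigma_{\ell-1}\ge\beta/(100K)$.

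Two spine parents of the same color have subscripts differing by at least four. Their distance is at least $(1-(1-\beta)^4)\|p_f\|\ge3\beta\|p_f\|=3l_f$, and (3) follows again. □

Give each edge the label

$$a_e=4\beta\,(2\chi_e+i_e/K).$$

Then $8\beta<a_e\le0.15$. Labels of different colors differ by at least $4\beta$. Labels of two edges with the same color and the same parent differ by at least $4\beta/K$.

Each edge carries a heavy and a light customer type,

$$e^+=(p_e,\ \tfrac12+a_e),\qquad e^-=(y_e,\ \tfrac12-a_e).$$

Let $\mu_0$ give each of the two the mass $\omega_e/\|p_e\|$. All loads lie in $[0.35,0.65]$, so a tour has at most two customers. Call a tour *matched* if it consists of $e^+$ and $e^-$ for some $e$.

### 3.2. Dual Prices

Define

$$u(e^+)=\|p_e\|+a_e\|p_e\|,\qquad u(e^-)=\|y_e\|+l_e-a_e\|p_e\|.$$

The *reduced cost* of a tour is its cost minus the prices of its customers. It is zero for matched tours.

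**LEMMA 8.** *Let $c_0=\beta/3600$. Every tour that is not matched has reduced cost at least $c_0\sum\kappa_e\|p_e\|$, where the sum runs over its customers $e^\pm$.*

**PROOF.** A lone customer $e^+$ has reduced cost $(1-a_e)\|p_e\|$. A tour with only light customers has reduced cost at least $\sum(a_e\|p_e\|-l_e)\ge7\beta\sum\|p_e\|$. Two heavy customers do not fit together.

It remains to consider $e^+$ together with $f^-$, where $e\ne f$. Feasibility requires $a_f\ge a_e$. The reduced cost is

$$\rho=\|p_e-y_f\|-l_f+a_f\|p_f\|-a_e\|p_e\|.\tag{4}$$

Put $d=\|p_e-p_f\|$. Using $\|p_e-y_f\|\ge d-l_f$, $\|p_e\|\le\|p_f\|+d$ and $a_e\le1/6$, we obtain

$$\rho\ge\tfrac56d-2l_f+(a_f-a_e)\|p_f\|.\tag{5}$$

*Case 1: $\chi_e\ne\chi_f$.* Here $a_f-a_e\ge4\beta$ and $l_f\le\beta\|p_f\|$. By (5),
$$\rho\ge\tfrac56d+2\beta\|p_f\|\ge\beta(\|p_e\|+\|p_f\|).$$

*Case 2: $\chi_e=\chi_f$ and $p_e\ne p_f$.* By (5) and the first part of (3), $\rho\ge d/6$. The second part of (3), applied to both edges, gives $d\ge\beta(\kappa_e\|p_e\|+\kappa_f\|p_f\|)/600$.

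*Case 3: $\chi_e=\chi_f$ and $p_e=p_f$.* Both are branch edges. By (4),
$$\rho=(a_f-a_e)\|p_f\|\ge4\beta\|p_f\|/K=2\beta(\kappa_e\|p_e\|+\kappa_f\|p_f\|).\qquad\square$$

Matched tours therefore form an optimal plan for $\mu_0$. The matched tour of $e$ costs at most $3\|p_e\|$, and $\sum_e\omega_e=4J-1$. Hence

$$\gamma(\mu_0)=\int u\,d\mu_0\le12J.\tag{6}$$

Now let $t$ be any function from the nodes to $[0,1]$. Under $t\mu_0$, the masses of $e^+$ and $e^-$ differ by $|t(p_e)-t(y_e)|\,\omega_e/\|p_e\|$. In any plan, at least this much of their mass travels in tours that are not matched. Lemmas 1 and 8 give

$$\gamma(t\mu_0)\ge\int u\,d(t\mu_0)+c_0\,\mathcal E(t),\qquad\text{where }\ \mathcal E(t)=\sum_e\kappa_e\omega_e\,|t(p_e)-t(y_e)|.\tag{7}$$

### 3.3. A Cut Inequality

**LEMMA 9.** *If $t$ is nonzero at no more than $JK^3/2$ nodes, then $\mathcal E(t)\ge\dfrac{J}{2K}\,t(r_1)$.*

**PROOF.** For $z>0$ let $U_z=\{t>z\}$. Let $W(z)$ be the sum of $\kappa_e\omega_e$ over the edges with exactly one end in $U_z$; call these edges cut. Then $\mathcal E(t)=\int_0^\infty W(z)\,dz$. It suffices to show that $W(z)\ge J/(2K)$ for $0<z<t(r_1)$. For such $z$ we have $r_1\in U_z$.

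If some root is outside $U_z$, a spine edge is cut, and $W(z)\ge1\ge J/(2K)$.

Otherwise all roots are in $U_z$, while at least half of the $JK^3$ leaves are outside it. Each such leaf has a cut branch edge above it. A branch edge $e$ lies above exactly $K^3\omega_e$ leaves. The cut branch edges therefore have $\sum\omega_e\ge J/2$, and each has $\kappa_e=1/K$. □

**PROOF OF THEOREM 1, LOWER BOUND.** Take $J=\lfloor\min\{L,k^{1/4}\}\rfloor$, and let $K$ be the least perfect square with $JK^3\ge2k$. Then

$$J\le k^{1/4}\le K\le4(2k/J)^{1/3}.$$

In particular, $1/K$ is at least an absolute constant times $\phi$.

Let $t_T$ be any functions as in Lemma 2 b). Sum (7) over $T$ and use $\sum_Tt_T\equiv1$, Lemma 9 and (6):

$$\sum_T\gamma(t_T\mu_0)\ge\gamma(\mu_0)+\frac{c_0J}{2K}\ge\Big(1+\frac{c_0}{24K}\Big)\gamma(\mu_0).$$

The distances of the nodes from the depot lie between $(1-\beta)^{J-1}$ and $1+\beta/6$. Their ratio is less than $2^J\le2^L$, and all loads exceed $1/3$. For small $\eta$, the normalized measure $\mu^\eta$ thus belongs to $\mathcal M(\delta,L)$. Letting $\eta\to0$ in Lemma 2 yields $\Delta_k(\delta,L)\ge c_0/(24K)$. □

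### 3.4. Relationship to Aggregation

Call a partition of the possible customers into Borel types *$\epsilon$-accurate* for $\mu$ if $\gamma(\nu)\le(1+\epsilon)\gamma(\mu)$ for every $\nu\ll\mu$ with the same type masses as $\mu$. The types of the MP heuristic have this property whenever its asymptotic cost is within a factor $1+\epsilon$ of optimal.

A uniform grid of mesh $\epsilon$ on locations and loads has order $\epsilon^{-3}$ types. One might hope to use far fewer by choosing types of arbitrary shape, tailored to $\mu$. In the worst case this is impossible.

**COROLLARY 1.** *Let $C$ be the constant in Theorem 1. For every $\epsilon>0$, some $\mu\in\mathcal M(1/3,1)$ has no $\epsilon$-accurate partition with fewer than $(C\epsilon)^{-3}$ types.*

**PROOF.** Let $k$ be the largest integer strictly below $(C\epsilon)^{-3}$. We may assume $k\ge1$. By Theorem 1, some $\mu\in\mathcal M(1/3,1)$ has $\gamma_k(\mu)>(1+\epsilon)\gamma(\mu)$. Suppose it had an $\epsilon$-accurate partition with at most $k$ types. Lemma 3, applied to their indicators, would give $\gamma_{k,h}(\mu)\le(1+\epsilon)\gamma(\mu)$ for every $h$, a contradiction. □

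## 4. Two Variants

### 4.1. Territories Drawn After the Customers Are Known

If territories may be drawn after the sample is seen, each tour can have its own. The only remaining restriction is that a tour serve at most $k$ subsquares. Let $\Delta'_k$ be the supremum of $\limsup_{h\to0}\gamma'_{k,h}(\mu)/\gamma(\mu)-1$ over all $\delta>0$ and $\mu\in\mathcal M(\delta,\infty)$. For $k=1$ this is again classical region partitioning.

Put $m_1=1$, $m_{i+1}=m_i(m_i+1)$ and $H=\sum_i1/m_i=1.691\ldots$. We use the known inequality $\sum_i1/\lfloor1/w_i\rfloor\le H$, valid for positive $w_i$ with $\sum_iw_i\le1$ (Lee and Lee 1985, Kohli and Krishnamurti 1992). The next result transfers the knapsack bounds to routing.

**THEOREM 2.** *We have $\Delta'_1=H-1$, and for every $k\ge1$,*

$$\frac1{2^{k+1}-2}\le\Delta'_k\le\frac1{2^k-1}.$$

**PROOF.** The general upper bound follows from Lemmas 1 and 4. For $k=1$, the quoted inequality shows that the pure plan costs at most $H$ times any other plan.

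For the lower bounds, we choose types whose loads fit together in one vehicle and give each unit mass. We place them at distinct points arbitrarily close to $(1,0)$, so that every tour costs arbitrarily close to two. By Lemma 2 a) and c), it suffices to bound from below the total mass of tours in a plan that uses at most $k$ types per tour.

For $k=1$, take loads slightly above $1/(m_i+1)$ for $i\le i_0$. They fit together, since $\sum_{i\le i_0}1/(m_i+1)<1$. Served separately, they require tours of total mass $\sum_{i\le i_0}1/m_i$, which tends to $H$.

For general $k$, put $N=2^{k+1}-1$ and $\xi=1/(2k+2)$. For $i=0,\dots,k$, give type $i$ the value $2^i$ and the load $(2^i+\xi)/(N+\frac12)$. These loads sum to one. Every tour has value at most $N$, and a tour of value $N$ has at most $k+1$ customers. The only way to write $N$ as a sum of at most $k+1$ powers of two uses every type. A tour with at most $k$ types thus has value at most $N-1$, so tours of total mass at least $N/(N-1)$ are needed. □

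Thus $\log_2(1/\epsilon)+O(1)$ pieces suffice when the map is drawn after the customers are known, against order $\epsilon^{-4}$ in the worst case when it is drawn beforehand.

### 4.2. Pick-up and Delivery

In Example 3 of Federgruen and van Ryzin (1997), a customer has a delivery size $v$ and a pick-up size $\bar v$. The vehicle leaves the depot with all its deliveries, and its load may never exceed one. Here no number of pieces gives a uniformly small loss.

**THEOREM 3.** *In the Euclidean pick-up and delivery problem, for every $k$ and $\epsilon>0$ there is a distribution $\mu$ with a smooth density and all sizes at least $1/3$ such that $\gamma_k(\mu)\ge(2-\epsilon)\gamma(\mu)$.*

**PROOF.** Choose distinct points $x_0,\dots,x_K$ arbitrarily close to $(1,0)$, and put $a_i=i/(10K)$. For $i=1,\dots,K$, place unit mass with sizes $(v,\bar v)=(\frac12+a_i,\frac12-a_i)$ at $x_0$, and unit mass with sizes $(\frac12-a_i,\frac12+a_i)$ at $x_i$.

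Total deliveries and total pick-ups on a tour are each at most one. A tour with more than one customer must therefore consist of the two types with the same index $i$. That tour is feasible if it visits $x_0$ first. The unrestricted problem thus needs tours of total mass $K$.

Now consider a territory with shares $t_T$, nonzero at no more than $k$ points. Its two-customer tours have mass at most
$$\sum_{i\ge1}\min\{t_T(x_0),t_T(x_i)\}\le k\,t_T(x_0).$$
Over all territories this is at most $k$, so tours of total mass at least $2K-k$ are needed.

The discrete asymptotic costs are the values of the corresponding linear programs, by Theorem 1 of Federgruen and van Ryzin (1997). Parts a) and b) of Lemma 2 hold with the same proof when both sizes are perturbed. Taking $K$ large completes the proof. □

## Appendix

**PROOF OF LEMMA 1.** Normalize $\nu$ to a probability measure. For finite support the statement is Theorem 1 of Federgruen and van Ryzin (1997), so assume that $\nu$ has a density.

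Take an optimal solution for $S^{(n)}$, breaking ties by a fixed rule. The expectation of its counting measure on tours, divided by $n$, is a plan for $\nu$ of cost $E[c^*(S^{(n)})]/n$. By bounded convergence, the infimum over plans is at most $\gamma(\nu)$.

Conversely, fix a plan $Y$, a grid of side $h$ and an integer $m$. Divide each subsquare into cells of side $h/m$. Split the customers of each cell, in order of load, into $m$ types of equal mass. In each tour $\tau$, delete customers of the lightest type of their cell, and replace every other customer by a slot for the next lighter type of its cell.

This produces finitely many slot patterns, with $Y$-masses $y_j$. Filling some or all slots of the pattern of $\tau$ gives a feasible tour, of cost at most $c(\tau)+2\sqrt2\,(h/m)|\tau|$.

Use $\lceil ny_j\rceil$ copies of pattern $j$. By the strong law of large numbers, their slots accommodate all but $o(n)$ of the sampled customers outside the heaviest types. Serve the remaining $n/m+o(n)$ customers singly. This gives $\gamma(\nu)\le c(Y)+O(1/m)$, and we let $m\to\infty$.

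Neither construction enlarges the set of subsquares that a tour serves, so the same argument applies to $\gamma'_{k,h}$. □
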